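# How Local Can Log-Concavity Be for Diffusion Posterior Sampling?

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling with a diffusion prior is intractable in general. Xun, Gupta and Price showed that it becomes tractable given a rough estimate of the signal, if the prior is log-concave on balls of a polynomially larger radius $R$. How small can $R$ be?

We determine its order for both of their local results. Given a Gaussian measurement with noise $\sigma$ in dimension $d$, we prove an unconditional exponential query lower bound below $R=\frac12\sigma\sqrt d$, and give a polynomial-time algorithm above $R=\frac1{\sqrt2}\sigma\sqrt d$. The remaining constant is tied to sphere packing: an algorithm for $R=\kappa\sigma\sqrt d$ would imply that packings have density at most $(\kappa+o(1))^d$. For compressed sensing from a warm start at distance $r$, the cost in queries and inverse score error is $\exp(\Theta(dr^2/R^2))$, up to polynomial factors. Polynomial cost is therefore possible exactly when $R\gtrsim r\sqrt{d/\log d}$.

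## 1 Introduction

A diffusion model represents a distribution $p$ on $\mathbb R^d$ through estimates of its smoothed scores. One of its main uses is as a prior for inverse problems, where we observe
$$y=AX+\xi,\qquad X\sim p,\quad \xi\sim\mathcal N(0,\eta^2I_m),$$
and want a sample from $p(x\mid y)$. If one-way functions exist, no efficient algorithm solves this problem for all priors [GJP+24].

Xun, Gupta and Price [XGP25] found a way around this barrier. Suppose we already have a rough estimate of $X$, and $p$ is log-concave within distance $R$ of a typical point. Then a diffusion step followed by annealed Langevin dynamics succeeds in polynomial time. They prove this for a Gaussian measurement of $X$ (their Theorem 1.2), and deduce a compressed sensing guarantee for an arbitrary warm start (their Corollary 1.3). They suggest that locating the signal may be the only hard part of posterior sampling.

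Both results need $R$ to exceed the scale of the rough estimate by a polynomial in the dimension, the number of measurements, the signal-to-noise ratio and the inverse error. At constant signal-to-noise ratio and $m\le d$, their explicit bound for the first result is roughly $R\ge\sigma m d^{3/2}/\varepsilon$. This factor decides how local the hypothesis is.

> *On how large a ball must the prior be log-concave for a rough estimate to help?*

### 1.1 Our Results

All priors have a positive $C^2$ density. We say that $p$ is **$(R,L,\delta)$-locally log-concave** if
$$\Pr_{x'\sim p}\big[-LI\preceq\nabla^2\log p(x)\preceq0\ \text{ for all }x\in B(x',R)\big]\ge1-\delta .$$
Algorithms access $p$ by adaptively querying score estimates at any points and smoothing levels.

**Assumption 1** ($L^q$ score error). For every $t\ge0$, the estimate $\widehat s_{t^2}$ of the score $s_{t^2}$ of $p_{t^2}=p*\mathcal N(0,t^2I)$ satisfies $\mathbb E_{p_{t^2}}\|\widehat s_{t^2}-s_{t^2}\|^q\le\varepsilon_{\rm score}^q$.

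The assumption in [XGP25] is $q=4$. Our lower bounds hold for every fixed $q$, and our algorithms need only $q=2$.

**Gaussian measurements.** Here the algorithm also receives $z=X+\mathcal N(0,\sigma^2I_d)$ and must sample from $p(x\mid z,y)$. Let $\Delta_n$ be the optimal sphere packing density in $\mathbb R^n$. A greedy packing shows that $\Delta_n^{1/n}\ge\frac12$.

**Theorem 1.1** (Lower bound on the radius). *Fix $\theta\in(0,\frac14)$ and $q\ge2$. There is $c_0>0$ such that the following holds. Let $n\ge2$, $c_0^{-1}\log n\le m\le c_0n$, $d=n+m$, and*
$$R=(1-2\theta)\,\Delta_n^{1/n}\,\sigma\sqrt n .$$
*For every algorithm making at most $e^{m/20}$ queries, there is an instance with an $(R,L,e^{-d/2})$-locally log-concave prior, with $L\sigma^2,\ \|A\|\sigma/\eta\le1/c_0$, and with $L^q$ score error at most $e^{-c_0m}/\sigma$, on which its output law $\widehat p$ satisfies*
$$\mathbb E\,\mathrm{TV}\big(\widehat p(x\mid z,y),\,p(x\mid z,y)\big)\ge1-e^{-c_0m}.$$

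This radius is optimal up to a factor of $\sqrt2$.

**Theorem 1.2** (Radius $\sigma\sqrt{d/2}$ suffices). *There is an absolute constant $C$ such that the following holds. Let $p$ be $(R,L,\delta)$-locally log-concave, let $\varepsilon\in(0,1)$, and put $\Gamma=2+d+\|A\|\sigma/\eta+L\sigma^2+1/\varepsilon$. Suppose that*
$$R\ge\sigma\big(\sqrt{d/2}+C\sqrt{\log\Gamma}\big)$$
*and that the $L^2$ score error is at most $\Gamma^{-C}/\sigma$. Then Algorithm 1 takes at most $\Gamma^C$ steps and achieves*
$$\mathbb E\,\mathrm{TV}\big(\widehat p(x\mid z,y),\,p(x\mid z,y)\big)\le\varepsilon+6\delta .$$
*The same holds if the upper bound on the Hessian is relaxed from $0$ to $I/(2\sigma^2)$.*

**Sphere packing.** Consider instances with $\delta\le0.01$ and $L\sigma^2,\|A\|\sigma/\eta\le d$. Let $\kappa^*$ be the infimum of all $\kappa$ such that, for large $d$, radius $\kappa\sigma\sqrt d$ permits expected TV error $\frac12$ with $\mathrm{poly}(d)$ queries and $L^4$ score error $1/(\sigma\,\mathrm{poly}(d))$. Theorem 1.2, together with Theorem 1.1 for $m=\lceil\sqrt n\rceil$, gives the following.

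**Corollary 1.3.** $\quad\frac12\le\limsup_{n}\Delta_n^{1/n}\le\kappa^*\le\frac1{\sqrt2}$.

We do not determine $\kappa^*$. The best published upper bound we know on $\limsup\Delta_n^{1/n}$ is about $0.658$ [Zub26]. Lowering our constant $0.707$ to $0.65$ would improve that bound, and lowering it to $\frac12$ would determine the exponential rate of sphere packing.

**Compressed sensing.** Now the algorithm has a warm start $x_0=x_0(y)$ within distance $r$ of $X$, and wants to estimate $X$ nearly as well as is information-theoretically possible. One might expect $R=O(r)$ to suffice, because the whole search then takes place where $p$ is log-concave. This is false. The relevant parameter is
$$H:=d\,r^2/R^2 .$$

**Theorem 1.4** (Lower bound for warm starts). *Fix $q\ge2$. There is $c_0>0$ such that the following holds whenever $d\ge2$, $R\ge r$ and $H\ge c_0^{-1}\log d$. Put $\delta=e^{-c_0d}$. For every algorithm making at most $e^{c_0H}$ queries, there is an inpainting instance with at most $H$ missing coordinates such that:*

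- *$p$ is $(R,L,\delta)$-locally log-concave, and $LR^2,\ \|A\|R/\eta\le d^7$;*
- *the $L^q$ score error is at most $e^{-c_0H}/R$;*
- *zero filling, $x_0=A^\top y$, has error at most $r$ with probability $1-\delta$;*
- *some estimator has error at most $r/d$ with probability $1-\delta$;*
- *the algorithm has error at most $0.9r$ with probability at most $e^{-c_0H}$.*

**Theorem 1.5** (Matching algorithm). *There are absolute constants $C,C'$ such that the following holds. Let $p$ be $(R,L,\delta)$-locally log-concave, let $\Pr[\|x_0-X\|\le r]\ge1-\delta$, and let $R\ge Cr$. Put*
$$\Gamma_0=2+d+\|A\|R/\eta+LR^2+1/\delta,\qquad K=(\Gamma_0e^{H})^{C'} .$$
*If the $L^2$ score error is at most $1/(KR)$, then an algorithm taking at most $K$ steps achieves $\mathbb E\,\mathrm{TV}(\widehat p(x\mid y),p(x\mid y))\lesssim\delta$. In particular, if some estimator has error at most $r^*$ with probability $1-\delta$, the algorithm has error at most $2r^*$ with probability $1-O(\delta)$.*

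Thus the polynomial factor in Corollary 1.3 of [XGP25] can be reduced to order $\sqrt{d/\log d}$, and no further. The theorems also qualify the suggestion that only localization is hard. The signal can be located to within a ball almost $\sqrt d$ times smaller than the region of log-concavity, with only polylogarithmically many missing pixels, and the problem can still be intractable.

| Rough estimate | Radius in [XGP25] | Intractable | Polynomial time |
|---|---|---|---|
| Gaussian, noise $\sigma$ | $\sigma\cdot\mathrm{poly}$ | $(\frac12-\theta)\sigma\sqrt d$ | $(\frac1{\sqrt2}+\theta)\sigma\sqrt d$ |
| Arbitrary, error $r$ | $r\cdot\mathrm{poly}$ | $o(r\sqrt{d/\log d})$ | $\Omega(r\sqrt{d/\log d})$ |

*Table 1: The radius of log-concavity, for any fixed small $\theta>0$, when the other parameters are polynomial in $d$.*

**Algorithm 1** (Sampling from $p(x\mid z,y)$, in units where $\sigma=1$). Let $\tilde A=A/\eta$. The parameters $h,T,N$ are set in Appendix E.

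1. Set $Z\leftarrow z$. For $v=1,1+h,\dots,\frac1h-h$, update $Z\leftarrow Z+\frac hv\big(Z+\widehat s_{1/v}(Z/v)\big)+\mathcal N(0,hI)$. Set $x\leftarrow hZ$.
2. Draw a Brownian bridge $(Y_t)$ from $Y_0=0$ to $Y_1=y/\eta$.
3. For $t=\frac1N,\frac2N,\dots,1$, repeat $T/h$ times:
$$x\leftarrow x+h\big(\widehat s_0(x)+z-x+\tilde A^\top(Y_t-t\tilde Ax)\big)+\mathcal N(0,2hI).$$
4. Return $x$.

This is the algorithm of [XGP25] with a different schedule. Our contribution to it is the analysis.

## 2 Notation and Background

We write $g$ for a standard Gaussian vector and $\varphi_t$ for the density of $\mathcal N(0,t^2I)$, in the dimension given by context. For a set $G$, let $G_s$ be its closed $s$-neighborhood. For a distribution $\nu$, let $\nu^\Omega$ be $\nu$ conditioned on $\Omega$.

We use the bound $\Pr[\|g\|>\sqrt d+s]\le e^{-s^2/2}$. We also use Tweedie's formula: if $x=X+tg$, the score of its law is $(\mathbb E[X\mid x]-x)/t^2$. Finally, Cauchy–Schwarz gives, for $0\le f\le1$,
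$$\mathbb E f(g+v)\le\big(e^{\|v\|^2}\,\mathbb Ef(g)\big)^{1/2}.\tag{1}$$

**Sampling with inexact scores.** Diffusion samplers tolerate $L^2$ score error [CCL+23, BDDD24]. Langevin dynamics tolerates it from an initial law of bounded $\chi^2$ divergence [LLT22], and the annealing of [XGP25] supplies suitable initial laws. With only the unsmoothed score, no $L^q$ guarantee suffices [GTYZ26]. That construction does not cover access to all smoothing levels, which our lower bounds allow.

**Posterior sampling.** Other provable methods restrict the measurement [BH24] or weaken the notion of convergence [PRSS25]. The factor 2 in Theorem 1.5 is the near-optimality of posterior sampling shown in [JAD+21].

**Comparison with earlier lower bounds.** The instance of [GJP+24] attaches to each mixture component a label that smoothing erases. As [XGP25] observe, it becomes easy given a close enough estimate of the signal. Xun and Price [XP26] prove a $\widetilde\Omega(\sqrt d)$ query lower bound for unconditional sampling, using an oracle that hides codewords when they average out or when the query is atypical. We borrow both ideas. Neither work bounds the radius of local log-concavity.

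Our bounds need no cryptographic assumption. Unlike those of [GJP+24], they apply only to algorithms that use the scores as a black box, and we do not claim that small networks compute our scores.

## 3 Techniques

### 3.1 One Prior, Two Hard Measurements

Take the centers $c$ of a dense sphere packing, append a random label $u_c$ to each, and put a narrow Gaussian at every point $(c,u_c)$. This prior is log-concave almost out to the packing radius. If that radius is below $\Delta_n^{1/n}\sigma\sqrt n$, a volume count shows that noise $\sigma$ leaves exponentially many centers plausible.

An accurate oracle needs the labels of only those few centers with large posterior weight, since the others average out. If $y$ reveals the label, finding its center is therefore an unstructured search. This gives Theorem 1.1.

If instead $y$ reveals the center, the warm start is off by only the length $r$ of the label. At smoothing levels above roughly $R/\sqrt d$, no single label matters. At lower levels, a typical noisy sample is correlated with its own label, except with probability $e^{-\Omega(dr^2/R^2)}$. The oracle can therefore withhold a label unless the query is already correlated with it. This gives Theorem 1.4.

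### 3.2 Concavity Along Chords

The posterior given $z$ lies near a sphere of radius $\sigma\sqrt d$, so it need not fit in any ball of radius $\sigma\sqrt{d/2}$. However, two Langevin chains driven by the same noise contract whenever the log-density is strongly concave *on the segment between them*. Each endpoint needs to cover only half of that segment.

We prove that for every prior, two independent posterior samples are within distance about $\sigma\sqrt{2d}$, with exponential tails. Half of this distance is the radius in Theorem 1.2.

The chains must also avoid the points where local log-concavity fails. A union bound would multiply $\delta$ by the number of steps. We instead use optimal transport to surround the good set by a shell of negligible posterior mass, which the chains almost never cross.

### 3.3 Warm Starts as Shifted Measurements

Following [XGP25], we treat $x_0+\sigma g$ as a Gaussian measurement. They take $\sigma\gg r$, which makes the shift $x_0-X$ undetectable. We take $\sigma\approx R/\sqrt d$ and pay $e^{O(r^2/\sigma^2)}\approx e^{O(H)}$ through (1). The artificial measurement now biases the sample, and a final Langevin run removes the bias.

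**Proof Organization.** Appendix A constructs the hard prior, and Appendix B proves both lower bounds. Appendix C bounds the distance between posterior samples. Appendix D analyzes one Langevin run. Appendix E proves Theorems 1.2 and 1.5.

## A A Labeled Sphere Packing

In Appendices A and B, implicit constants may depend on $\theta$ and $q$. Set
$$M=\frac8\theta,\qquad t_0^2=\frac{\theta}{32\log(4M)},\qquad\lambda=\frac{t_0}{10},\qquad w_0=\min\Big(\frac\theta8,\frac\lambda6\Big).$$
Note that $t_0<0.05$. Let $n$ be large, and let $C_1\log n\le k\le\theta n$ for a large constant $C_1$. Let $d=n+k$ and $w\in[n^{-3},w_0]$.

Put $R_0=(1-\theta)\Delta_n^{1/n}\sqrt n\ge\frac38\sqrt n$. Averaging over translates of a densest packing by balls of radius $R_0$ gives a $2R_0$-separated set $\mathcal C\subset B(0,M\sqrt n)\subset\mathbb R^n$ with at least $\Delta_n(M\sqrt n/R_0)^n$ points. Together with the volume upper bound, this gives
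$$\big(M/(1-\theta)\big)^n\le|\mathcal C|\le(4M)^n .$$

Give each *center* $c\in\mathcal C$ an independent uniform *label* $u_c\in\{\pm\lambda\}^k$, and define
$$\mu_c=(c,u_c),\qquad p_u=\frac1{|\mathcal C|}\sum_{c}\mathcal N(\mu_c,w^2I_d).$$
All means have norm at most $S:=(M+1)\sqrt n$. We say that $v\in\mathbb R^k$ *unlocks* $c$ if $\langle v,u_c\rangle>\frac\lambda6\|v\|\|u_c\|$.

The rest of this section proves the following.

**Lemma A.1.** *There are score estimates for the priors $p_u$ such that:*

*(a) Every $p_u$ is $(R_1,w^{-2},e^{-d/2})$-locally log-concave, where $R_1=(1-2\theta)\Delta_n^{1/n}\sqrt n$.*

*(b) For at least half of the labelings $u$, the $L^q$ score error is $e^{-\Omega(k)}$.*

*(c) Each query determines, independently of $u$, a set of at most $e^{k/20}$ centers. The answer depends on $u$ only through their labels.*

*(d) For each $c$ there is an oracle that does not depend on $u_c$ and gives the same answer, at every smoothing level, at all points $(a,v)$ such that $v$ does not unlock $c$.*

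### A.1 Decoding the Center

The first lemma is the volume converse for the Gaussian channel, as in [Pol94].

**Lemma A.2** (Large noise). *Let $c$ be uniform on $\mathcal C$, and let $a=c+tg$ with $t\ge1$. A list of at most $Q$ centers, computed from $a$ and independent randomness, contains $c$ with probability at most $e^{-\Omega(n)}+Qe^{-\theta n/2}$.*

*Proof.* The decoder can add noise itself, so assume $t=1$. Except with probability $e^{-\Omega(n)}$, we have $(1-\theta/2)n\le\|g\|^2\le4n$. On this event $\varphi_1(g)\le(2\pi e)^{-n/2}e^{\theta n/4}$. Also $a$ lies in $B(0,(M+2)\sqrt n)$, which has volume at most $(2\pi e)^{n/2}(M+2)^n$. Integrating over $a$ bounds the probability of success on this event by
$$Q\,e^{\theta n/4}\frac{(M+2)^n}{|\mathcal C|}\le Q\exp\Big(\frac{\theta n}4+\frac{2n}M-\theta n\Big)=Qe^{-\theta n/2}.\qquad\square$$

**Lemma A.3** (Small noise). *If $t\le t_0$ and $\|a-c\|\le(1-\theta/4)R_0$, then*
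$$\sum_{c'\ne c}\frac{\varphi_t(a-c')}{\varphi_t(a-c)}\le e^{-nt_0^2/t^2}.$$
*The same holds in $\mathbb R^d$ with the means $\mu_c$ in place of the centers.*

*Proof.* Both sets are $2R_0$-separated, so
$$\|a-c'\|^2-\|a-c\|^2\ge4R_0(R_0-\|a-c\|)\ge\theta R_0^2\ge\theta n/8 .$$
Each term is thus at most $(4M)^{-2nt_0^2/t^2}$, and there are at most $(4M)^n$ terms. $\square$

*Proof of Lemma A.1(a).* We have $\nabla^2\log p_u(x)=-w^{-2}I+w^{-4}\mathrm{Cov}(\mu\mid x)$, where $\mu$ is the mean of the component that generated $x$. This gives the lower bound on the Hessian. If $\|x-\mu_c\|\le(1-\theta/4)R_0$, Lemma A.3 gives
$$\|\mathrm{Cov}(\mu\mid x)\|\le4S^2e^{-nt_0^2/w^2}\le4S^2e^{-n}w^2/t_0^2\le w^2,$$
so the Hessian at $x$ is nonpositive. With probability $1-e^{-d/2}$, a sample is within $2w\sqrt d\le3w\sqrt n$ of its mean. Since $w\le\theta/8$, we have $R_1+3w\sqrt n\le(1-\theta/4)R_0$. $\square$

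### A.2 The Score Oracle

Let $t\ge w$ denote the *total* noise, which corresponds to smoothing variance $t^2-w^2$. Write a point of $\mathbb R^d$ as $(a,v)\in\mathbb R^n\times\mathbb R^k$, and put
$$\omega_c=\frac{\varphi_t(a-c)}{\sum_{c'}\varphi_t(a-c')}.$$
Call $c$ *heavy* if $\omega_c\ge e^{-k/20}$, and *light* otherwise. The true score is $(f_t(x)-x)/t^2$, where $f_t(a,v)$ is the barycenter of
$$\Pi=\sum_c\omega_c\,\varphi_t(v-u_c)\,\delta_{(c,u_c)}.$$
Let $\widehat f_t(a,v)$ be the barycenter of
$$\widehat\Pi=\sum_{\substack{c\text{ heavy}\\ v\text{ unlocks }c}}\omega_c\,\varphi_t(v-u_c)\,\delta_{(c,u_c)}+\sum_{c\text{ light}}\omega_c\,\mathbb E_b\big[\varphi_t(v-b)\,\delta_{(c,b)}\big],$$
where $b$ is uniform on $\{\pm\lambda\}^k$. Set $\widehat f_t=0$ if $\widehat\Pi=0$.

For a function $f$ with values in $B(0,S)$, define
$$\mathrm{err}_t(f):=\mathbb E_{x=\mu_c+tg}\|f(x)-f_t(x)\|=\int\Big\|\frac1{|\mathcal C|}\sum_c\varphi_t(x-\mu_c)\big(f(x)-\mu_c\big)\Big\|\,dx,\tag{2}$$
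where $c$ is uniform in the expectation.

**Lemma A.4.** *Uniformly in $t\ge w$, we have $\mathbb E_u\,\mathrm{err}_t(\widehat f_t)\le Se^{-\Omega(k)}$.*

*Proof.* For a signed measure $\nu$, put $\|\nu\|_*=\|\int x\,d\nu\|+S|\nu(\mathbb R^d)|$. Since $\int(x-\widehat f_t)\,d\widehat\Pi=0$,
$$\Pi(\mathbb R^d)\,\|f_t-\widehat f_t\|=\Big\|\int(x-\widehat f_t)\,d(\Pi-\widehat\Pi)\Big\|\le\|\Pi-\widehat\Pi\|_* .$$
The mass $\Pi(\mathbb R^d)$ is the conditional density of $v$ given $a$. Hence $\mathrm{err}_t(\widehat f_t)\le\mathbb E_a\int\|\Pi-\widehat\Pi\|_*\,dv$. We split $\Pi-\widehat\Pi$ into its heavy and light parts.

*Heavy centers.* Their contribution is at most $2S$ times the probability that the true center is heavy but not unlocked.

- If $t\ge1$, apply Lemma A.2 to the list of heavy centers. The probability is $e^{-\Omega(n)}$.
- If $t\le1$, then $v=u_c+tg$ satisfies $\langle v,u_c\rangle>\lambda^2k/2$ and $\|v\|\le3\sqrt k$, except with probability $e^{-\lambda^2k/8}+e^{-k/2}$. These two inequalities imply that $v$ unlocks $c$.

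*Light centers, $t\le t_0$.* By the triangle inequality, their contribution is at most $4S$ times the probability that the true center is light. Lemma A.3 shows that the true center is heavy whenever $\|a-c\|\le2t\sqrt n$. So this probability is at most $e^{-n/2}$.

*Light centers, $t\ge t_0$.* For fixed $(a,v)$, the light part is a sum of independent mean-zero terms, and $\sum_{\rm light}\omega_c^2\le e^{-k/20}$. A variance bound shows that its expected $\|\cdot\|_*$ value is at most $2Se^{-k/40}(\mathbb E_b\varphi_t(v-b)^2)^{1/2}$. By Cauchy–Schwarz,
$$\int\big(\mathbb E_b\varphi_t(v-b)^2\big)^{1/2}dv\le\Big(\mathbb E_b\int\frac{\varphi_t(v-b)^2}{\varphi_t(v)}dv\Big)^{1/2}=e^{\lambda^2k/(2t^2)}\le e^{k/200}.$$
The contribution is therefore at most $2Se^{-k/50}$. $\square$

*Proof of Lemma A.1(b)–(d).* Choose $\beta=e^{-\Theta(k)}$ so that the bound in Lemma A.4 is at most $S\beta^4$. Consider the grid of levels $w(1+\beta)^j\le1/\beta$, $j\ge0$. It has at most $\beta^{-2}$ points when $C_1$ is large. At total noise $t$, the oracle returns $(\widehat f_{t'}(x)-x)/t^2$, where $t'$ is the largest grid level not exceeding $t$.

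Part (c) holds with the set of heavy centers at level $t'$. For part (d), always omit $c$ from the first sum defining $\widehat\Pi$.

For (b), Markov's inequality and a union bound show that, with probability $1-\beta$, we have $\mathrm{err}_{t'}(\widehat f_{t'})\le S\beta$ at all grid levels. Fix such a labeling. For $t\le1/\beta$, formula (2) gives
$$\mathrm{err}_t(\widehat f_{t'})\le S\beta+2S\|\varphi_t-\varphi_{t'}\|_1\lesssim S\sqrt d\,\beta .$$
Also $\|\widehat f_{t'}-f_t\|\le2S$ everywhere. The $L^q$ score error is thus $O(w^{-2}S(\sqrt d\beta)^{1/q})$, which is $e^{-\Omega(k)}$ for large $C_1$. For $t>1/\beta$, the score error is at most $2S\beta^2$ everywhere. $\square$

## B Query Lower Bounds

We bound the probability of success on average over the labeling. By Lemma A.1(b), some labeling with accurate scores then has at most twice the average success probability.

### B.1 Observing the Label

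*Proof of Theorem 1.1.* Rescale so that $\sigma=1$. Take $k=m$, $w=\eta=w_0$ and $A=(0\ \ I_k)$. Lemma A.1 gives the stated properties of the instance.

Let $c^*$ be the center of $X$, and $u^*$ its label. Call a point $(a,v)$ *consistent* if the center $c$ nearest to $a$ has $\|u_c-y\|\le\lambda\sqrt k/2$. Since $y-u^*\sim\mathcal N(0,2w^2I_k)$ and $w\le\lambda/6$, we have
$$\|y-u^*\|\le\lambda\sqrt k/2\tag{3}$$
except with probability $e^{-k/2}$. So $X$, and hence a true posterior sample, is consistent with probability $1-e^{-\Omega(k)}$. It suffices to show that the algorithm's output is consistent with probability $e^{-\Omega(k)}$.

Generate $u$ by drawing an independent labeling $u'$ and replacing the label of $c^*$ by $u^*$. Consider the run that receives the real input $(z,y)$ but the oracle for $u'$. Let $\mathcal P$ contain all centers determined by its queries as in Lemma A.1(c), and the center nearest to the first block of its output. Then $|\mathcal P|\le2e^{k/10}$. Two events are unlikely.

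1. *$c^*\in\mathcal P$.* The first block of $z$ is $c^*+\sqrt{1+w^2}\,g$. Everything else this run uses is independent of that block and of $c^*$. By Lemma A.2, the event has probability $e^{-\Omega(n)}$.
2. *Some $c\in\mathcal P$ has $\|u'_c-u^*\|\le\lambda\sqrt k$.* Reveal the labels as centers enter $\mathcal P$. Each new label is uniform given $u^*$ and the past. By Hoeffding's inequality, the event has probability at most $2e^{k/10}e^{-k/8}$.

Outside the first event, this run coincides with the real one. If the second event also fails and (3) holds, the output is not consistent. $\square$

### B.2 Observing the Center

*Proof of Theorem 1.4.* Take $\theta=\frac18$, $k=\lfloor H/10\rfloor$, $n=d-k$, $w=\eta=n^{-3}$ and $A=(I_n\ \ 0)$. Since $H\le d$, we have $k\le\theta n$. Rescale so that $r=1.01\lambda\sqrt k$. Then
$$R=r\sqrt{d/H}\le1.01\lambda\sqrt{d/10}\le R_1\le\sqrt n,$$
and Lemma A.1 gives the first two claims.

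Except with probability $e^{-\Omega(d)}$, we have $\|X-\mu_{c^*}\|\le3w\sqrt n$ and $\|\xi\|\le2w\sqrt n$. On this event, $x_0=(y,0)$ has error at most $\lambda\sqrt k+5w\sqrt n\le r$. The center nearest to $y$ is $c^*$, so an estimator that knows $u$ can return $\mu_{c^*}$, with error at most $3w\sqrt n\le r/d$.

Now run the algorithm with the oracle of Lemma A.1(d) for $c^*$. Its input $y$ is independent of $u^*$, so its queries and output are too. By Hoeffding's inequality, any fixed $v$ unlocks $c^*$ with probability at most $e^{-\lambda^2k/72}$. For small $c_0$, a union bound shows that, except with probability $e^{-\Omega(k)}$, neither a query nor the output unlocks $c^*$.

In that case the run coincides with the real one. The second block $v$ of the output does not unlock $c^*$, so
$$\|v-u^*\|\ge\|u^*\|\sqrt{1-\lambda^2/36}\ge0.99\lambda\sqrt k .$$
The error is then at least $0.99\lambda\sqrt k-3w\sqrt n>0.9r$. $\square$

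## C The Distance Between Two Posterior Samples

The triangle inequality puts two posterior samples within about $2\sqrt d$ of each other at unit noise. We improve this to $\sqrt{2d}$, which is attained by a very wide Gaussian prior. The statement is similar in spirit to Talagrand's positivity principle for overlaps, but needs no perturbation of the model.

**Lemma C.1.** *Let $X$ have any distribution on $\mathbb R^d$, let $Z=X+g$, and let $X'$ be a fresh sample from the law of $X$ given $Z$. For $\ell\ge1$, put $D=\sqrt{2d}+4\sqrt\ell$. Then both $\Pr[\|X-X'\|>D]$ and $\mathbb E(\|X-X'\|^2-D^2)_+$ are at most $15\sqrt d\,e^{-\ell}$.*

*Proof.* Let $Q$ be the density of $Z$, and put
$$\zeta=\|Z-X\|^2-d,\qquad\zeta'=\|Z-X'\|^2-d,\qquad\bar\zeta=\mathbb E[\zeta\mid Z]=\frac{\Delta Q}{Q}(Z),$$
where $\Delta$ is the Laplacian. Given $(X,X')=(x,x')$, the density of $Z$ is proportional to $\Phi/Q$, where $\Phi(z)=\varphi_1(z-x)\varphi_1(z-x')$. Integration by parts gives
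$$\int\frac{\Delta\Phi}{Q}=\int\Phi\,\Delta\frac1Q=\int\frac\Phi Q\Big(\frac{2\|\nabla Q\|^2}{Q^2}-\frac{\Delta Q}Q\Big)\ge-\int\frac\Phi Q\cdot\frac{\Delta Q}{Q}.\tag{4}$$

To justify this, note that $\Phi=e^{-\|z\|^2+O(1+\|z\|)}$ and $1/Q\le e^{\|z\|^2/2+O(1+\|z\|)}$. Moreover, $\mathbb E[e^{\|z-X\|^2/2}\mid Z=z]=(2\pi)^{-d/2}/Q(z)$. By Jensen's inequality, $\mathbb E[\|z-X\|^2\mid Z=z]=O(1+\|z\|^2)$. So $\nabla Q/Q$ and $\Delta Q/Q$ grow at most polynomially, and the boundary terms vanish.

The parallelogram law gives
$$\frac{\Delta\Phi}{\Phi}(Z)=\|2Z-X-X'\|^2-2d=2\zeta+2\zeta'+2d-\|X-X'\|^2 .$$
Thus (4) says that
$$\|X-X'\|^2-2d\le\mathbb E\big[2\zeta+2\zeta'+\bar\zeta\ \big|\ X,X'\big].$$
Both $\zeta$ and $\zeta'$ are centered $\chi^2_d$ variables, and $\bar\zeta$ is a conditional expectation of one. Jensen's inequality therefore gives, for every $a$,
$$\mathbb E\big(\|X-X'\|^2-2d-5a\big)_+\le5\,\mathbb E(\zeta-a)_+ .$$
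Take $a=2\sqrt{d\ell}+2\ell$. Integrating the bound $\Pr[\zeta\ge2\sqrt{ds}+2s]\le e^{-s}$ of [LM00] over $s\ge\ell$ gives $\mathbb E(\zeta-a)_+\le3\sqrt d\,e^{-\ell}$. Since $D^2\ge2d+5a+1$, both claims follow. $\square$

## D Langevin Dynamics with Concavity Along Chords

Let $\nu\propto e^{-U}$ be a probability density with $U\in C^2(\mathbb R^d)$, and let $\widehat b$ be an estimate of $-\nabla U$. Let $\mathsf K$ be the Markov kernel of $J=T/h$ steps of
$$x\leftarrow x+h\widehat b(x)+\sqrt{2h}\,g .$$

**Lemma D.1.** *Let $\Omega$ be closed with $\nu(\Omega)>0$, and let $0<\alpha\le\Lambda\le1/h$. Suppose that $\|\nabla^2U\|\le\Lambda$ on $\Omega_1$, and that $\alpha I\preceq\nabla^2U\preceq\Lambda I$ on every segment of length at most $D$ with endpoints in $\Omega$. Then there is $F:\Omega\to[0,1]$ such that:*

*(a) $\mathrm{TV}(\mathsf K(x,\cdot),\mathsf K(x',\cdot))\le F(x)+F(x')$ for all $x,x'\in\Omega$ with $\|x-x'\|\le D$;*

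*(b) $\mathrm{TV}(\nu^\Omega\mathsf K,\nu^\Omega)\le2\int F\,d\nu^\Omega$;*

*(c)* $\displaystyle\int_\Omega F\,d\nu\lesssim J\,\nu(\Omega_1\setminus\Omega)+Td^2h+\sqrt T\big(\Lambda\sqrt{dh}+\|\widehat b+\nabla U\|_{L^2(\nu)}\big)+\frac{De^{-\alpha T}}{\sqrt h}.$

*Proof.* Consider the diffusion $dx_t=-\nabla U(x_t)\,dt+\sqrt2\,dW_t$. As $e^{-U}$ is integrable, it is nonexplosive and reversible with respect to $\nu$.

*Increments.* We use the forward–backward decomposition of [LZ88]. In stationarity, the time reversal on $[0,h]$ solves the same equation with a Brownian motion $\widetilde W$. Subtracting the two equations cancels the drift:
$$x_t-x_0=(W_t-\widetilde W_h+\widetilde W_{h-t})/\sqrt2 .$$
Hence
$$\mathbb E_\nu\sup_{t\le h}\|x_t-x_0\|^4\lesssim d^2h^2.\tag{5}$$

*Leaving $\Omega$.* Let $\tau$ be the first time that either a grid point $x_{jh}$ lies outside $\Omega$, or the path reaches distance 1 from $x_{jh}$ during $[jh,(j+1)h]$. Put $e_0(x)=\Pr_x[\tau\le T]$. If $x_0\in\Omega$ and $\tau\le T$, then either some step moves by 1 or some grid point lies in $\Omega_1\setminus\Omega$. By stationarity and (5),
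$$\int_\Omega e_0\,d\nu\lesssim J\nu(\Omega_1\setminus\Omega)+Td^2h .$$

*Discretization and score error.* Let $\widehat e(x)$ be the TV distance between the laws of $(x_{jh})_{j\le J}$ and of the discrete chain with drift $\widehat b$, both started at $x$. Define $e(x)$ in the same way for the discrete chain with the exact drift $-\nabla U$. Write $t_-=h\lfloor t/h\rfloor$. Girsanov's theorem up to time $\tau$ and Pinsker's inequality give
$$\widehat e(x)\le e_0(x)+\Big(\frac18\,\mathbb E_x\int_0^{\tau\wedge T}\|\widehat b(x_{t_-})+\nabla U(x_t)\|^2dt\Big)^{1/2}.$$
Before $\tau$, we have $\|\nabla U(x_t)-\nabla U(x_{t_-})\|\le\Lambda\|x_t-x_{t_-}\|$. Stationarity and (5) now bound $\int_\Omega\widehat e\,d\nu$ by the right side of (c). The same argument applies to $e$. So (c) holds for
$$F=\min\big(1,\ e_0+2e+\widehat e+De^{-\alpha T}/\sqrt h\big).$$

*Proof of (a).* Run the exact-drift discrete chains from $x$ and $x'$ with the same noise. The chain from $x$ stays in $\Omega$ except with probability $e_0(x)+e(x)$, and likewise for $x'$.

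While both chains are in $\Omega$ and within distance $D$, each step multiplies their difference by $I-h\bar H$, where $\bar H$ is the average of $\nabla^2U$ on the segment between them. Their distance therefore shrinks by a factor of $1-\alpha h$. The two Gaussians of the final step then have means within $De^{-\alpha T}$, and a maximal coupling of that step fails with probability at most $De^{-\alpha T}/\sqrt h$. Replacing the exact drift by $\widehat b$ costs at most $e+\widehat e$ at each starting point.

*Proof of (b).* Start the diffusion from $\nu^\Omega\le\nu/\nu(\Omega)$. By stationarity, the law of $x_T$ is still at most $\nu/\nu(\Omega)$. Its TV distance from $\nu^\Omega$ is therefore $\Pr[x_T\notin\Omega]\le\int e_0\,d\nu^\Omega$. Passing to $\mathsf K$ adds at most $\int\widehat e\,d\nu^\Omega$. $\square$

## E Analysis of Algorithm 1

Rescale so that $\sigma=1$, and put $\rho=\|\tilde A\|$. For an integer $\Gamma\ge2+d+\rho+L$ and a large absolute constant $C_0\in\mathbb N$, set
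$$h=\Gamma^{-C_0},\qquad T=\ell=\lceil3C_0\log\Gamma\rceil,\qquad D=\sqrt{2d}+4\sqrt\ell,\qquad N=\lceil\Gamma^2D^2\rceil .$$
The algorithm takes $\Gamma^{O(C_0)}$ steps.

Call a quantity *negligible* if it is at most $(C_0\Gamma)^{O(1)}\Gamma^{-\Omega(C_0)}$, with absolute implicit constants. Negligible quantities stay negligible under square roots and under multiplication by $d,D,T,N$ or $\Gamma$. Since $e^{-\ell}\le h^3$, both $e^{-\ell}/h$ and $e^{-\ell/2}/\sqrt h$ are negligible. We choose $C_0$ so that each negligible quantity below is at most $1/\Gamma$.

**Lemma E.1** (Main analysis lemma). *Let $G$ be a nonempty closed set such that $-LI\preceq\nabla^2\log p\preceq\frac12I$ on $G_R$, where $R\ge\sqrt{d/2}+7\sqrt\ell$. Suppose the $L^2$ score error is at most $h$. Then for every event $\mathcal E$ determined by $z$,*
$$\mathbb E\big[1_{\mathcal E}\,\mathrm{TV}(\widehat p(x\mid z,y),p(x\mid z,y))\big]\le1/\Gamma+6\Pr[\mathcal E,\ X\notin G].$$

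Theorem 1.2 follows by rounding $\Gamma$ up, letting $G$ be the set of points whose $R$-balls satisfy the Hessian bounds, and letting $\mathcal E$ be the sure event.

Jointly with $X$, the bridge in Algorithm 1 has the law of $Y_t=t\tilde AX+W_t$. Let $\mathcal D_i=(z,Y_{1/N},\dots,Y_{i/N})$, and let $\nu_i\propto e^{-U_i}$ be the law of $X$ given $\mathcal D_i$. Then
$$U_i(x)=-\log p(x)+\tfrac12\|x-z\|^2+\tfrac i{2N}\|\tilde Ax\|^2-\langle Y_{i/N},\tilde Ax\rangle .$$
In particular, $\nu_0=p(x\mid z)$ and $\nu_N=p(x\mid z,y)$. On $G_R$ we have $\frac12I\preceq\nabla^2U_i\preceq\Gamma^2I$.

Put $\Omega=G_{\sqrt{8\ell}}$ and $\Sigma=\Omega_1\setminus\Omega$. Since $\sqrt{8\ell}+1+(D+1)/2\le R$,
$$\text{every segment of length at most }D+1\text{ with endpoints in }\Omega_1\text{ lies in }G_R.\tag{6}$$

### E.1 The Shell Has Negligible Mass

We use two standard facts about the quadratic transport cost. First, an optimal coupling conditioned on an event is optimal for its own marginals [Vil09, Theorem 4.6]. Second, entropy is displacement convex [McC97]. Specifically, if $(a,b)$ optimally couples bounded, compactly supported densities $\mu_0,\mu_1$, then $(a+b)/2$ has a density $\mu_{1/2}$, and
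$$\int\mu_{1/2}\log\mu_{1/2}\le\tfrac12\int\mu_0\log\mu_0+\tfrac12\int\mu_1\log\mu_1 .$$
The next proof adapts the usual transport argument for concentration so that it uses only short segments.

**Lemma E.2.** *Let $\mathcal A$ be the event $\nu_0(G)\ge\frac12$. Then $\Pr[\mathcal A,\ X\in\Sigma]\lesssim D^2e^{-\ell}$.*

*Proof.* Fix $z$ for which $\mathcal A$ holds. Put $\beta=\nu_0(\Sigma)$ and
$$\omega=\iint(\|x-x'\|^2-D^2)_+\,d\nu_0\,d\nu_0 .$$
We show that $\beta\le2\omega+2D^2e^{-\ell}$. The result then follows from Lemma C.1.

Suppose $\beta>2\omega$. The independent coupling of $\nu_0^G$ and $\nu_0^\Sigma$ has quadratic cost at most $D^2+2\omega/\beta\le D^2+1$. By Markov's inequality, an optimal coupling $(a,b)$ satisfies $\|a-b\|\le D+1$ with probability at least $2D/(D+1)^2>1/D$. Condition on a bounded set of such pairs with probability at least $1/D$. The new marginals satisfy $\mu_0\le2D\nu_0$ and $\mu_1\le(D/\beta)\nu_0$.

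Every remaining segment lies in $G_R$ by (6), and has $\|a-b\|^2\ge8\ell$. Strong convexity along it gives
$$U_0\Big(\frac{a+b}2\Big)\le\frac{U_0(a)+U_0(b)}2-\frac\ell2 .$$
Averaging this and adding the entropy inequality, we get
$$0\le\mathrm{KL}(\mu_{1/2}\|\nu_0)\le\frac{\mathrm{KL}(\mu_0\|\nu_0)+\mathrm{KL}(\mu_1\|\nu_0)-\ell}2\le\frac{\log(2D^2/\beta)-\ell}2 .$$
Hence $\beta\le2D^2e^{-\ell}$. $\square$

### E.2 Initialization

**Lemma E.3.** *Let $\widehat\nu_0$ be the law of $x$ after Step 1, given $z$. Then $\mathbb E[1_{\mathcal E}\mathrm{TV}(\widehat\nu_0,\nu_0)]$ is at most $\Pr[\mathcal E,X\notin G]$ plus a negligible quantity.*

*Proof.* The first part is the standard stochastic localization argument; see [BDDD24]. Let $Z_v=vX+W'_v$ for a Brownian motion $W'$, with $Z_1=z$, and let $f_v=\mathbb E[X\mid Z_v]$. Then $dZ_v=f_v\,dv+d\overline W_v$ for a Brownian motion $\overline W$ in the filtration of $Z$. Step 1 is the Euler scheme for this equation, with drift error at most $h/v$ in $L^2$ at grid times.

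The martingale $f_v$ has orthogonal increments, whose total mean square over $v\ge1$ is at most $\mathbb E\|X-f_1\|^2\le d$. By Girsanov's theorem, the expected KL divergence from the exact process to the scheme is at most $hd+2h^2$. So, at negligible cost, we may replace $\widehat\nu_0$ by the law of $hZ_{1/h}$ given $z$.

The pair $(hZ_{1/h},z)$ has density $p_h(x)\varphi_{\sqrt{1-h}}(z-x)$, and $(X,z)$ has density $p(x)\varphi_1(z-x)$. Integrate the positive part of the second minus the first over $z\in\mathcal E$, treating $x\notin G$ and $x\in G$ separately. The remaining error is at most
$$\Pr[\mathcal E,X\notin G]+\int_G(p-p_h)_++O(h\sqrt d).$$
For $x\in G$ and $\|v\|\le1$, the Hessian bound and AM–GM give $\frac12(p(x+v)+p(x-v))\ge p(x)e^{-L\|v\|^2/2}$. Averaging over $v\sim\mathcal N(0,hI)$ shows that $p_h\ge(1-(L+1)hd)\,p$ on $G$. The last two terms are therefore negligible. $\square$

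### E.3 Annealing

*Proof of Lemma E.1.* Let $\mathsf K_i$ be the kernel of the $i$-th phase of Step 3. By (6), Lemma D.1 applies to it with $\alpha=\frac12$ and $\Lambda=\Gamma^2$. Let $F_i$ be the resulting function, which depends on $\mathcal D_i$. Put $\mathcal H=\mathcal A\cap\{X\in\Omega\}$. Since $\mathbb E\nu_i=p$, Lemmas D.1(c) and E.2 show that
$$\gamma_i:=\mathbb E[1_{\mathcal H}F_i(X)]=\mathbb E\Big[1_{\mathcal A}\int_\Omega F_i\,d\nu_i\Big]$$
is negligible, uniformly in $i$.

Draw $X'\sim\nu_{i-1}^\Omega$, independently of everything else given $\mathcal D_{i-1}$. Given $\mathcal D_i$ and $\mathcal H$, the points $X$ and $X'$ have laws $\nu_i^\Omega$ and $\nu_{i-1}^\Omega$. Let $\mathcal B$ be the event $\|X-X'\|\le D$. By parts (a) and (b) of Lemma D.1,
$$\mathbb E\big[1_{\mathcal H}\mathrm{TV}(\nu_{i-1}^\Omega\mathsf K_i,\nu_i^\Omega)\big]\le\Pr[\mathcal H\setminus\mathcal B]+\mathbb E[1_{\mathcal H\cap\mathcal B}F_i(X')]+3\gamma_i .\tag{7}$$

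*First term.* Let $\phi$ be the $\nu_{i-1}\otimes\nu_{i-1}$ measure of the pairs in $\Omega\times\Omega$ at distance more than $D$. Then $\phi\le\nu_{i-1}(\Omega)^2$, so the first term is at most $\mathbb E[\phi/\nu_{i-1}(\Omega)]\le(\mathbb E\phi)^{1/2}$. This is negligible by Lemma C.1, applied to the law of $X$ given $Y_{1/N},\dots,Y_{(i-1)/N}$.

*Second term.* Given $(\mathcal D_{i-1},X,X')$, the next increment of $Y$ has law $\mathcal N(\tilde AX/N,I/N)$. Consider the experiment in which it has mean $\tilde AX'/N$ instead. On $\mathcal B$, the two means differ by at most $\rho D/\sqrt N\le1$ standard deviations. Given $\mathcal D_{i-1}$ and $\mathcal H$, the points $X$ and $X'$ are i.i.d., so $1_{\mathcal H}F_i(X')$ has mean $\gamma_i$ in the new experiment. By (1) and Jensen's inequality, the second term is at most $\sqrt{e\gamma_i}$.

So (7) is negligible. Summing over $i$ and using data processing,
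$$\mathbb E\big[1_{\mathcal H}\mathrm{TV}(\nu_0^\Omega\mathsf K_1\cdots\mathsf K_N,\ \nu_N^\Omega)\big]$$
is negligible too.

It remains to remove the conditioning. Write $\delta'=\Pr[\mathcal E,X\notin G]$.

- The event $\mathcal E\setminus\mathcal H$ has probability at most $3\delta'$, by Markov's inequality.
- Replacing $\nu_0^\Omega$ by $\nu_0$, and $\nu_N^\Omega$ by $\nu_N$, costs at most $\delta'$ each.
- Replacing $\nu_0$ by $\widehat\nu_0$ costs $\delta'$ plus a negligible quantity, by Lemma E.3.

Finally, $\nu_N$ depends only on $(z,y)$, so averaging over the bridge does not increase the TV distance. $\square$

### E.4 Compressed Sensing

*Proof of Theorem 1.5.* Let $\sigma=R/(C\sqrt{d+\log\Gamma_0})$, and rescale so that $\sigma=1$. Since $R\ge Cr$, in these units $r^2\le C^2H+\log\Gamma_0$. Use the parameters above with
$$\Gamma=\lceil\Gamma_0+\delta^{-2}e^{r^2}\rceil\le(\Gamma_0e^H)^{O(1)} .$$
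For large $C'$, the score error is then at most $h$. We have
$$D+r\lesssim\sqrt{d+\log\Gamma_0}+r\le2R/C,$$
with an implicit constant independent of $C$. We may therefore fix $C$ so that $R\ge4b$, where $b:=D+r$. Let $G$ be the set of points whose $R$-balls satisfy the Hessian bounds.

**First stage.** Run Algorithm 1 with $z=x_0+g$. We compare this *real* experiment with the *reference* experiment, in which $z=X+g$. In both, let $X'$ be drawn from the reference posterior $p(x\mid z,y)$. By (1), every function $0\le f\le1$ of $(X,y,z,X')$ satisfies
$$\mathbb E_{\rm real}f\le\delta+\big(e^{r^2}\mathbb E_{\rm ref}f\big)^{1/2}.\tag{8}$$
So a reference expectation of $O(1/\Gamma)$ gives a real expectation of $O(\delta)$.

Let $\mathcal E=\{z\in G_{R/4}\}$. Its real probability is at least $1-2\delta-e^{-\ell}$. In the reference experiment,
$$\Pr[\mathcal E,\ X\notin G_{R/2}]\le\Pr[\|g\|>D]\le e^{-\ell}.$$
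Apply Lemma E.1 to the set $G_{R/2}$ with radius $R/2\ge2D$, and then apply (8). At a cost of $O(\delta)$, we may replace the output of the first stage by $X'$. Lemma C.1 for the prior $p(x\mid y)$, together with (8), also shows that $X'\in B(x_0,b)$ with real probability $1-O(\delta)$.

**Second stage.** Let $\pi=p(x\mid y)$ and $\nu\propto\pi e^{-\psi}$, where
$$\psi(x)=\frac{\delta\|x-x_0\|^2}{b^2}+\ell\,\big(\|x-x_0\|-b\big)_+^3 .$$
This function is $C^2$ and $\alpha$-strongly convex, with $\alpha=2\delta/b^2$. From the output of the first stage, run the chain of Appendix D for time $\ell\lceil1/\alpha\rceil$, with step $h$ and drift
$$\widehat b(x)=\widehat s_0(x)+A^\top(y-Ax)/\eta^2-\nabla\psi(x),$$
and return its final point. Call its kernel $\mathsf K$. The two stages take $\Gamma^{O(C_0)}\le K$ steps.

Call $y$ *good* if $\pi(G\cap B(x_0,r))\ge\frac12$. This has probability at least $1-4\delta$. For good $y$, the normalizing constant of $\nu$ lies in $[\frac1{2e},1]$, so
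$$\nu\le2e\,\pi e^{-\psi}\ \text{ everywhere},\qquad\nu\ge e^{-\delta}\pi\ \text{ on }B(x_0,b).\tag{9}$$

Let $\Omega'=B(x_0,b+1)$. For good $y$, the set $G$ meets $B(x_0,r)$, so $B(x_0,b+2)\subset G_R$. Lemma D.1 therefore applies to $\Omega'$, with chord length $2b+2$ and $\Lambda=L+\rho^2+2+12\ell$. By (9), the mass of $\nu$ outside $\Omega'$ is at most $2e^{1-\ell}$, and the squared score error under $\nu$ is at most $2e$ times that under $\pi$. Hence $\mathbb E[1_{\rm good}\int_{\Omega'}F\,d\nu]$ is negligible.

For good $y$ and $X'\in\Omega'$, parts (a) and (b) of Lemma D.1 give
$$\mathrm{TV}\big(\mathsf K(X',\cdot),\nu^{\Omega'}\big)\le F(X')+3\int F\,d\nu^{\Omega'} .$$
The last term has negligible expectation on good $y$. In the reference experiment, $X'$ has law $\pi$ given $y$. By (9), the function $1_{\rm good}1_{B(x_0,b)}(X')F(X')$ has negligible reference expectation, and by (8) its real expectation is $O(\delta)$.

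Finally, (9) gives $\mathrm{TV}(\nu^{\Omega'},\pi)\le\delta+\pi(B(x_0,r)^c)$, which has mean at most $2\delta$. Adding these errors proves the TV bound.

For the last claim, let $\widetilde X$ be a true posterior sample. Then $(\widetilde X,y)$ and $(X,y)$ have the same law. With probability $1-2\delta$, both $X$ and $\widetilde X$ are within $r^*$ of the given estimator's output, and hence within $2r^*$ of each other. $\square$
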